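# Just Refine: A Smoothed Analysis of Adaptive Discretization for Sparse Recovery Over Continuous Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atomic norm problems are often solved on a finite grid that is repeatedly enlarged by a point where the dual constraint is most violated. Known linear rates for this method over continuous dictionaries assume a nondegenerate dual certificate. We show that Gaussian noise in the data can replace that assumption. Let σ be the noise level, and count only data whose optimal value is at most B. For polynomial and trigonometric dictionaries with a fixed number of parameters, the expected number of refinements needed for relative accuracy ε is at most log(1/ε) times a polynomial in the number of measurements, the degree, and B/σ. For real trigonometric dictionaries of degree q on the circle, this factor is O(q (log q)^{1/4} √(B/σ)). Analytic dictionaries cost an extra power of a logarithm. For arbitrary compact dictionaries the bound remains logarithmic in 1/ε, but is no longer polynomial in the number of measurements. The results cover Basis Pursuit and the LASSO, and need no separation, sparsity, or uniqueness.**

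## I. Introduction

Tang, Bhaskar and Recht [1] proposed discretization as a general-purpose solver for atomic norm minimization [2] when the atoms depend on only a few parameters, and proved that it converges as the grid fills the parameter space. A uniform grid pays heavily for precision. With $d$ parameters and smooth atoms, accuracy $\varepsilon$ typically takes on the order of $\varepsilon^{-d/2}$ points. The one exact alternative considered in [1], a semidefinite program, is special to line spectra.

The usual remedy is to let the discretized problem choose its next grid point. One solves the problem, finds where the dual solution violates the continuous constraint most, and adds that point. This is the exchange method of semi-infinite programming [3], [4], which is closely tied to the fully corrective conditional gradient method [5], [6].

Two kinds of guarantees are known for it.

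- **General rates are sublinear.** The objective error is $O(1/t)$ for smooth losses [6], [9]. The general upper bound for Kelley's version is a power of $1/\varepsilon$ [10], and its worst case is exponential in the dimension [11, Example 3.3.1].
- **Linear rates need nondegeneracy.** Flinth, de Gournay and Weiss [7], Pieper and Walter [8], and Bredies, Carioni, Fanzon and Walter [9] assume that the dual certificate reaches its bound at finitely many points, with quadratic decay around each. Their rates are asymptotic, and the constants depend on the unknown certificate.

Other algorithms, such as the ellipsoid method and the recent method of [12], have logarithmic worst-case oracle bounds. They do not proceed by solving successive discretizations. To our knowledge, no bound polynomial in the number of measurements and in $\log(1/\varepsilon)$ was known for the exchange method, even for line spectra.

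We prove such a bound in expectation over the measurement noise. This is a smoothed analysis in the sense of Spielman and Teng [13], except that only the data vector is perturbed and the dictionary stays fixed. The exponent of the polynomial is governed by the number of parameters, which gives a quantitative form to the thesis of [1].

The proof cannot consist of showing that noise makes the certificate nondegenerate, because that is false. In Basis Pursuit with complete one-dimensional Fourier data, every vector near the first coordinate vector is a phase times a moment vector of many positive measures. On this open set the certificate has constant modulus. Instead we use a volume argument on the epigraph of the optimal value function. Its local norms are essentially those of Macbeath regions, which we borrow from the theory of cap coverings [14], [15], [16].

Section II sets up the problems and the algorithm. Section III proves the bounds. Section IV gives two slow examples, and Section V lists what remains open.

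## II. Signal Model and Problem Setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We are given atoms $a(\omega)\in\mathbb F^p$ for $\omega\in\Omega$, with atomic norm $\|\cdot\|_{\mathcal A}$, and a sensing matrix $\Phi\in\mathbb F^{n\times p}$. We identify $\mathbb F^n$ with $\mathbb R^N$, where $N=n$ or $2n$, and put $M=N+1$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the real inner product and the Euclidean norm.

**A1:** $\Omega$ is compact, $a$ is continuous, and $\|\Phi a(\omega)\|\le1$ on $\Omega$.

The last condition only fixes the scale. The signed atoms and the dual feasible set are
$$\mathcal B=\{\zeta\,\Phi a(\omega):\omega\in\Omega,\ \zeta\in\mathbb F,\ |\zeta|=1\},\qquad K=\{z:\langle z,b\rangle\le1\ \text{for all } b\in\mathcal B\}.$$
For $\tau\ge0$ define
$$f_y(z)=\langle y,z\rangle-\tfrac{\tau}{2}\|z\|^2,\qquad V(y)=\max_{z\in K}f_y(z).\tag{1}$$
By duality, as in [1], $V(y)$ is the Basis Pursuit value $\min\{\|x\|_{\mathcal A}:\Phi x=y\}$ when $\tau=0$. When $\tau>0$ it is the LASSO value
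$$\min_x\ \|x\|_{\mathcal A}+\frac{1}{2\tau}\|y-\Phi x\|^2 .$$

Fix a tolerance $\varepsilon\in(0,1]$ and a search quality $\theta\in(0,1]$. A *run* starts from a finite grid $\Omega_1\subset\Omega$ and repeats the following for $t=1,2,\dots$

1) Let $z_t$ be any maximizer of $f_y$ subject to $|z^*\Phi a(\omega)|\le1$ for $\omega\in\Omega_t$.
2) Let $\nu_t=\max_{\omega\in\Omega}|z_t^*\Phi a(\omega)|-1$. Stop if $\nu_t\le\varepsilon$.
3) Choose $\omega_t$ with $|z_t^*\Phi a(\omega_t)|\ge1+\theta\nu_t$. Let $\Omega_{t+1}\subset\Omega$ be any finite set containing $\Omega_t\cup\{\omega_t\}$.

**A2:** If $\tau=0$, the vectors $\Phi a(\omega)$, $\omega\in\Omega_1$, span $\mathbb F^n$.

Both assumptions are in force throughout. Ties may be broken arbitrarily, and step 3 may add further points, such as other local maxima of the certificate.

When the run stops, $z_t/(1+\varepsilon)\in K$. Since $f_y$ is concave and $f_y(0)=0$,
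$$V(y)\le f_y(z_t)\le(1+\varepsilon)V(y).$$
The middle term is the value of the discretized primal problem. Its solution therefore solves the continuous problem to relative accuracy $\varepsilon$.

Let $T_\varepsilon(y)$ be the supremum, over all runs on the data $y$, of the number of times step 3 is executed. We take
$$y=y_0+w,\qquad w\sim\mathcal N(0,\sigma^2I_N),\tag{2}$$
with $y_0$ arbitrary. Because the supremum is inside the expectation, every choice in the run may depend on the noise. All our bounds hold for a measurable majorant of $T_\varepsilon$, and the expectations below are meant in that sense.

## III. Convergence Results for Adaptive Discretization

### A. Dictionaries With Few Parameters

We measure a dictionary by how finely hyperplanes can subdivide it. A set $\mathcal S\subset\mathbb R^N$ has *type* $(k,D)$, with $k,D\ge1$ and $k$ an integer, if the following holds. For any $m\ge1$ affine functions $\ell_1,\dots,\ell_m$, the pattern $(\mathbf 1\{\ell_i(b)\ge0\})_{i\le m}$ takes at most $(Dm)^k$ values as $b$ ranges over $\mathcal S$.

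*Lemma 1:*

1) Every subset of $\mathbb R^N$ has type $(N,2)$.
2) Let $\mathcal S$ lie in the closure of the image of $\mathbb R^k$ under a rational map whose coordinates have a common positive denominator. If the numerators and the denominator have degree at most $q\ge1$, then $\mathcal S$ has type $(k,11q)$.

*Proof:* Pick one point for each pattern and add a small positive constant to every $\ell_i$. The patterns are unchanged, and all inequalities at the chosen points become strict.

For 1), $m$ hyperplanes leave at most $\sum_{i\le N}\binom mi\le(2m)^N$ open cells.

For 2), strict patterns persist at nearby points of the image. They are therefore strict sign patterns of $m$ polynomials of degree at most $q$ in $k$ variables. By Warren's theorem [17] there are at most $(4eqm/k)^k$ of these when $m\ge k$. When $m<k$ there are at most $2^k$. ∎

For example, take the Fourier atoms proportional to $(e^{i\langle j,\omega\rangle})_{j\in\{0,\dots,q-1\}^d}$, with any $\Phi$. The tangent half-angle substitution in $\omega_1,\dots,\omega_d$ and in $\arg\zeta$ shows that $\mathcal B$ has type $(d+1,22dq)$.

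### B. One Scale of a Run

For a step that does not stop, put $\eta_t=\nu_t/(1+\nu_t)\in(\varepsilon/2,1)$. We say the step has *scale* $\eta\in\{1,\frac12,\frac14,\dots\}$ if $\eta/2<\eta_t\le\eta$. Every scale that occurs exceeds $\varepsilon/2$, so there are at most $\log_2(4/\varepsilon)$ of them. We count the steps of each scale separately, even though they may be interleaved in time.

Fix a bound $B\ge\sigma$, a scale $\eta$, and a number $s\in(0,B]$. Put $\Delta=B\eta$ and
$$R=\begin{cases}\max_{z\in K}\|z\|,&\tau=0,\\ \sqrt{8B/\tau},&\tau>0,\end{cases}\qquad Z=\{z\in K:\|z\|\le R\}.$$
The set $Z$ is compact and contains $0$.

For a point $P=(x,h)\in\mathbb R^N\times\mathbb R=\mathbb R^M$, define its *slack*
$$S_P(z)=h-f_x(z),$$
and call $\min_{z\in Z}S_P(z)$ its *depth*. Let $L[\alpha,\beta]$ be the layer of points with depth in $[\alpha\Delta,\beta\Delta]$. It meets each vertical line in a segment of length $(\beta-\alpha)\Delta$.

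For $b\in\mathcal B$ write $\hat b=s(b,1)$. Moving in this direction cannot decrease any slack:
$$S_{P+\hat b}(z)=S_P(z)+s\,(1-\langle z,b\rangle)\ge S_P(z),\qquad z\in Z.\tag{3}$$

The next lemma contains everything we use about the algorithm.

*Lemma 2:* Let $V(y)\le B$ and $P=(y,h)\in L[1,2]$. Take finitely many steps of scale $\eta$ from a run, and renumber them $1,\dots,m$ in order of time. There are $\tilde z_j\in Z$ and signed atoms $b_j=\zeta_j\Phi a(\omega_j)$ such that
$$S_P(\tilde z_j)\le3\Delta,\qquad 1-\langle\tilde z_j,b_j\rangle\le(1-\theta)\eta_j,\qquad 1-\langle\tilde z_j,b_i\rangle\ge\eta_j\quad(i<j).\tag{4}$$

*Proof:* Put $\tilde z_j=(1-\eta_j)z_j=z_j/(1+\nu_j)\in K$. Choose $\zeta_j$ so that $\langle z_j,b_j\rangle\ge1+\theta\nu_j$. This gives the second inequality. The third holds because $\omega_i$ belongs to the grid at step $j$.

The discretized problem is a relaxation, so $f_y(z_j)\ge V(y)$. By concavity,
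$$f_y(\tilde z_j)\ge(1-\eta_j)V(y)\ge\max\{0,V(y)-\Delta\}.$$
Since $\max_Zf_y\le V(y)$ and $P$ has depth at most $2\Delta$, the first inequality follows.

It remains to check that $\|\tilde z_j\|\le R$ when $\tau>0$. We have
$$B\ge f_y(\tilde z_j/2)=\tfrac12f_y(\tilde z_j)+\tfrac\tau8\|\tilde z_j\|^2\ge\tfrac\tau8\|\tilde z_j\|^2.\qquad∎$$

### C. The Smoothed Bound

*Theorem 1:* Let $y$ follow (2), let $B\ge\sigma$, and suppose that $\mathcal B$ has type $(k,D)$. Then
$$\mathbb E\big[T_\varepsilon(y)\,\mathbf 1\{V(y)\le B\}\big]\le181\left(\frac{448\,DM^4B}{\theta\sigma}\right)^{k}\log_2\frac4\varepsilon.\tag{5}$$
The same bound holds if every point of $\mathcal B$ merely lies within distance
$$\gamma=\frac{\theta\sigma\varepsilon}{256M^2B(1+R)}\tag{6}$$
of some fixed set $\mathcal B'$ of type $(k,D)$.

The idea is to count the same objects in two ways. Each step moves $P$ a short distance along the atom it inserts, and different steps lead to well separated destinations. Conversely, a given destination can be reached along only a few distinguishable atoms. The moves are too short to change the noise density much, so the average number of departures is controlled by the number of arrivals.

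*Proof:* We prove the second statement, which includes the first. Fix a scale $\eta$ and set
$$s=\frac{\sigma}{2\sqrt N},\qquad r=\frac{\theta\sigma}{64BM},\qquad r'=\frac r{1-r}.$$
Then $r\le1/(64M)$ and $4r\le\theta s/(8B)$.

*Step 1: Local norms.* At a point $P$ of positive depth, define a norm on $\mathbb R^M$ by
$$\|(v,u)\|_P=\max\left\{\frac{\|v\|}{s},\ \max_{z\in Z}\frac{|u-\langle v,z\rangle|}{S_P(z)}\right\},$$
and let $U_P$ be its unit ball. Note that $S_{P+(v,u)}(z)=S_P(z)+u-\langle v,z\rangle$. Hence $\|Q-P\|_P\le r$ implies $(1-r)S_P\le S_Q\le(1+r)S_P$ on $Z$, and therefore
$$(1+r)^{-1}\|\cdot\|_P\le\|\cdot\|_Q\le(1-r)^{-1}\|\cdot\|_P.\tag{7}$$
For $Q$ of positive depth, put
$$G_Q=\{\hat b:b\in\mathcal B,\ \|\hat b\|_Q\le2\},\qquad \kappa(Q,P)=\frac{\mathbf 1\{Q-P\in G_Q+r'U_Q\}}{\operatorname{vol}(r'U_Q)}.$$
The kernel $\kappa$ is measurable, because $\mathcal B$ is compact and the norm depends continuously on $Q$. It does not depend on the run.

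*Step 2: Departures.* In the situation of Lemma 2, we claim that
$$m\le2\int_{L[1/2,\,5]}\kappa(Q,P)\,dQ.\tag{8}$$
Let $P_j=P+\hat b_j$. By (3) and (4),
$$S_{P_j}(\tilde z_j)\le3\Delta+s\eta\le4\Delta,$$
so $P_j\in L[1,4]$. Identity (3) also gives $0\le s(1-\langle z,b_j\rangle)\le S_{P_j}(z)$ on $Z$. Together with $\|b_j\|\le1$, this shows that $\|\hat b_j\|_{P_j}\le1$.

For $i<j$, testing with $z=\tilde z_j$ and using (4) gives
$$\|P_j-P_i\|_{P_j}\ge\frac{s\langle\tilde z_j,b_j-b_i\rangle}{4\Delta}\ge\frac{s\theta\eta_j}{4B\eta}>\frac{\theta s}{8B}\ge4r.$$
The balls $E_j=P_j+rU_{P_j}$ are therefore disjoint. Indeed, if $E_i$ and $E_j$ had a common point, two applications of (7) would give $\|P_j-P_i\|_{P_j}\le r+r\frac{1+r}{1-r}<4r$.

Let $Q\in E_j$. By Step 1, $Q\in L[1/2,5]$, $\hat b_j\in G_Q$, and $\|Q-P-\hat b_j\|_Q\le r'$. So the indicator in $\kappa(Q,P)$ equals one. Also $\operatorname{vol}(U_Q)\le(1+r)^M\operatorname{vol}(U_{P_j})$. Thus
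$$\int_{E_j}\kappa(Q,P)\,dQ\ge\left(\frac{1-r}{1+r}\right)^M\ge1-2rM\ge\frac12.$$
Summing over $j$ proves (8).

*Step 3: Arrivals.* For every $Q\in L[1/2,5]$, we claim that
$$\int_{\mathbb R^M}\kappa(Q,P)\,dP\le e^2J,\qquad J=\left(\frac{448\,DM^4B}{\theta\sigma}\right)^k.\tag{9}$$
For each $\hat b\in G_Q$, choose $b'\in\mathcal B'$ with $\|b-b'\|\le\gamma$, and put $\hat b'=s(b',1)$. Since $S_Q\ge\Delta/2$, $s\le B$ and $\eta>\varepsilon/2$,
$$\|\hat b-\hat b'\|_Q\le\gamma\max\{1,2R/\eta\}\le\frac{4\gamma(1+R)}{\varepsilon}=\frac rM.$$
In particular $\|\hat b'\|_Q\le3$.

By Auerbach's lemma, there are linear functionals $\varphi_1,\dots,\varphi_M$ with
$$\max_i|\varphi_i|\le\|\cdot\|_Q\le\sum_i|\varphi_i|.$$
Compare each $\varphi_i(\hat b')$ with every multiple of $r/M^2$ in $[-3,3]$. These are at most $7M^3/r$ affine tests on $b'$, so they produce at most $(7DM^3/r)^k=J$ patterns. Two of the points $\hat b'$ with the same pattern differ by at most $r/M^2$ in each $\varphi_i$, and hence by at most $r/M$ in norm.

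It follows that $G_Q$ is covered by at most $J$ translates of $(2r/M)U_Q$. Therefore
$$\operatorname{vol}(G_Q+r'U_Q)\le J\,(1+2/M)^M\operatorname{vol}(r'U_Q),$$
which proves (9).

*Step 4: Averaging.* Let $p$ be the density of $y$. If $P=(y,h)$, $Q=(x,h')$ and $\kappa(Q,P)>0$, then $\|x-y\|\le s+r's\le\sigma/\sqrt N$. From
$$\|x-y_0\|^2\le\tfrac MN\|y-y_0\|^2+M\|x-y\|^2$$
we obtain
$$p(y)\le p^+(x):=\sqrt e\,(2\pi\sigma^2)^{-N/2}\exp\left(-\frac{N\|x-y_0\|^2}{2M\sigma^2}\right).$$
Here $\int p^+=\sqrt e\,(M/N)^{N/2}\le e$.

Let $H_\eta(y)$ be the average of the right side of (8) over those $h$ with $(y,h)\in L[1,2]$. Whenever $V(y)\le B$, it bounds the number of steps of scale $\eta$ in every run. By Tonelli's theorem and (9),
$$\mathbb E\,H_\eta(y)\le\frac2\Delta\,e^2J\int_{L[1/2,\,5]}p^+(x)\,dQ\le\frac2\Delta\cdot e^2J\cdot\frac{9\Delta}{2}\cdot e\le181\,J.$$
Summing over the scales gives (5). ∎

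A subset inherits the type of the set that contains it. So (5) also applies when $\Omega$ is itself an arbitrarily fine grid. The discretized problems of [1] can thus be solved by a working-set method whose expected number of passes has a bound independent of the grid size.

For the LASSO, the restriction to $V(y)\le B$ can be removed.

*Corollary 1:* Let $\tau>0$ and $y_0=\Phi x^\star$, and suppose that $\mathcal B$ has type $(k,D)$. Put $B_0=2\sigma+\|x^\star\|_{\mathcal A}+M\sigma^2/\tau$. Then, for an absolute constant $C$,
$$\mathbb E\,T_\varepsilon(y)\le\left(\frac{CkDM^4B_0}{\theta\sigma}\right)^k\log_2\frac4\varepsilon.$$

*Proof:* For $l=0,1,\dots$, consider the shell $2lM\le\|w\|^2/\sigma^2<2(l+1)M$. On it,
$$V(y)\le\|x^\star\|_{\mathcal A}+\frac{\|w\|^2}{2\tau}\le(l+1)B_0.$$
On the same shell, $p$ is at most $e^{1/2-l}$ times the Gaussian density with mean $y_0$ and variance $\sigma^2M/N$. Apply Theorem 1 to that density with $B=(l+1)B_0$, and use $\sum_l(l+1)^ke^{-l}\le e^2k!$. ∎

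Theorem 1 also applies to analytic dictionaries. These include the delay, radar and wavelet dictionaries listed in [1] when the waveform is analytic, and Gaussian point spread functions.

*Corollary 2:* Let $\Omega\subset[-1,1]^d$, and suppose that $\Phi a$ extends to a bounded holomorphic map on a complex neighborhood of the cube. Put $k=d$ if $\mathbb F=\mathbb R$ and $k=d+1$ if $\mathbb F=\mathbb C$. With $B\ge\sigma$ and $\gamma$ as in (6),
$$\mathbb E\big[T_\varepsilon(y)\,\mathbf 1\{V(y)\le B\}\big]\le\left(\frac{CM^4B}{\theta\sigma}\log\frac1\gamma\right)^k\log_2\frac4\varepsilon.$$
The constant $C$ depends only on $d$, the neighborhood, and the bound on $\|\Phi a\|$ there.

*Proof:* The Chebyshev coefficients of $\Phi a$ decay geometrically in Euclidean norm. Truncation therefore gives a polynomial map of degree $O(\log(1/\gamma))$ within $\gamma$ of $\Phi a$. Its signed image has type $(k,O(\log(1/\gamma)))$ by Lemma 1. In the real case that image is a union of two polynomial images, and in the complex case $\zeta$ contributes one more rational parameter. Apply the second statement of Theorem 1. ∎

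With no structure at all, we lose only the polynomial dependence on $n$.

*Corollary 3:* For every dictionary satisfying A1 and A2, the bound (5) holds with $k=N$ and $D=2$. Moreover, for Lebesgue almost every $y$,
$$T_\varepsilon(y)=O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)\qquad\text{as }\varepsilon\to0.$$

*Proof:* The first claim follows from Lemma 1. Put $\varepsilon_l=2^{-2^l}$. By (5), the sum $\sum_{l\ge1}T_{\varepsilon_l}(y)/(l^22^l)$ is finite almost everywhere on $\{V\le B\}$. Let $B\to\infty$ and use the monotonicity of $T_\varepsilon$ in $\varepsilon$. ∎

### D. A Nearly Linear Bound for One Real Parameter

The power of $M$ in (5) comes from working with $M$-dimensional volumes. When the atoms form a curve, we can use length instead and obtain a much smaller bound. The next theorem covers the deconvolution of real spikes from arbitrary linear measurements of their low frequencies.

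*Theorem 2:* Let $\mathbb F=\mathbb R$ and $\Omega=\mathbb R/2\pi\mathbb Z$. Suppose that the coordinates of $\Phi a(\omega)$ are trigonometric polynomials of degree at most $q\ge1$. If $y$ follows (2) and $B\ge\sigma$, then
$$\mathbb E\big[T_\varepsilon(y)\,\mathbf 1\{V(y)\le B\}\big]\le\frac{600}{\theta}\,q\,(\ln8q)^{1/4}\sqrt{\frac B\sigma}\,\log_2\frac4\varepsilon.$$

We use Lukashov's extension of the Bernstein–Szegő inequality [18]; see also [19]. Let $E$ be a finite union of closed arcs, possibly the whole circle. Let $\varrho_E$ be the density of its equilibrium measure, which is a probability density on $E$. Every real trigonometric polynomial $F$ of degree at most $q$ with $|F|\le1$ on $E$ satisfies
$$|F'(\omega)|\le2\pi q\,\varrho_E(\omega)\sqrt{1-F(\omega)^2}\qquad\text{in the interior of }E.\tag{10}$$

*Proof:* Take $s=\sigma/(2\sqrt{\ln8q})$. Fix a scale $\eta$ and a sign $\zeta$, and count the steps of that scale with $\zeta_j=\zeta$. Write
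$$b(\omega)=\zeta\Phi a(\omega),\qquad g_z(\omega)=1-\langle z,b(\omega)\rangle .$$
For $z\in Z$, the function $g_z$ is nonnegative. For $Q$ of positive depth, define
$$\lambda(Q,\omega)=\sup_{z\in Z:\ g_z(\omega)>0}\frac{\sqrt s\,|g_z'(\omega)|}{\sqrt{g_z(\omega)\,S_Q(z)}}.$$
This function is lower semicontinuous, and hence measurable.

*Arrivals.* Let $O_Q$ be the open set of $\omega$ for which $Q-\hat b(\omega)$ has positive depth. By (3), on $O_Q$ we have $0\le sg_z/S_Q(z)<1$ for every $z\in Z$. Apply (10) to $F=2sg_z/S_Q(z)-1$ on any finite union of closed arcs $E\subset O_Q$. Since $1-F^2\le4sg_z/S_Q(z)$, we get $\lambda(Q,\cdot)\le2\pi q\varrho_E$ in the interior of $E$. Exhausting $O_Q$ by such sets gives
$$\int_{O_Q}\lambda(Q,\omega)\,d\omega\le2\pi q.\tag{11}$$

*Departures.* In the situation of Lemma 2, suppose that $m\ge2$. The points $\omega_j$ are distinct by (4), so they cut the circle into $m$ arcs.

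Consider an arc with endpoints $\omega_i$ and $\omega_j$, where $i<j$, and let $g=g_{\tilde z_j}$. By (4), $g(\omega_j)\le(1-\theta)\eta_j$ and $g(\omega_i)\ge\eta_j$. Follow the arc from $\omega_j$ until $g$ first reaches $\eta_j$. On this subarc, $g\le\eta$ and $\int|g'|\ge\theta\eta/2$.

By (3), on the subarc we also have $S_{P+\hat b(\omega)}(\tilde z_j)\le4\Delta$. Hence $P+\hat b(\omega)\in L[1,4]$ and
$$\lambda(P+\hat b(\omega),\omega)\ge\sqrt{\frac{s}{4\Delta\eta}}\;|g'(\omega)|.$$
At a zero of $g$ this holds trivially, because $g'$ vanishes there. So each arc contributes at least $(\theta/4)\sqrt{s/B}$ to the integral of $\lambda$, and for every $m$,
$$m\le1+\frac4\theta\sqrt{\frac Bs}\int\lambda(P+\hat b(\omega),\omega)\,\mathbf 1\{P+\hat b(\omega)\in L[1,4]\}\,d\omega.\tag{12}$$

*Averaging.* Average (12) over those $h$ with $P=(y,h)\in L[1,2]$, and integrate against $p(y)$. For each fixed $\omega$, substitute $Q=P+\hat b(\omega)$. This is a translation, and $\omega\in O_Q$ because $P$ has positive depth. By (11), the expectation of the averaged right side is at most
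$$1+\frac4\theta\sqrt{\frac Bs}\cdot3\cdot2\pi q\cdot W,\qquad W=\int\sup_\omega p(x-sb(\omega))\,dx.\tag{13}$$

It remains to bound $W$. For a standard Gaussian vector $\xi$,
$$W\le\mathbb E\exp\Big(\frac s\sigma\sup_\omega\langle\xi,b(\omega)\rangle\Big).$$
A trigonometric polynomial of degree at most $q$ is bounded by $\sqrt2$ times its largest modulus at $4q$ equispaced points. This follows by integrating (10) on the whole circle, starting from a point of largest modulus. Thus the supremum is at most $\sqrt2X$, where $X$ is the maximum of $8q$ centered Gaussians of variance at most one.

Put $\mu=\sqrt{2\ln8q}$. Then $\mathbb Ee^{\mu X}\le8qe^{\mu^2/2}=e^{\mu^2}$ and $\sqrt2s/\sigma=1/\mu$. Jensen's inequality gives $W\le\mathbb Ee^{X/\mu}\le e$.

So (13) is at most $1+290\,\theta^{-1}q(\ln8q)^{1/4}\sqrt{B/\sigma}$. Summing over the two signs and all scales completes the proof. ∎

## IV. Two Slow Examples

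For the class of runs considered here, three features of Theorem 1 cannot be removed: the logarithm, the exponential dependence on $k$, and the noise. Both examples rely on unfavorable tie-breaking. They make no claim about any particular tie-breaking rule.

*Proposition 1:* Let $\mathbb F=\mathbb R$, $\tau=0$, $\theta=1$, $\Phi=I$ and $d\ge1$.

1) If the atoms form the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, which has type $(d,22)$, then for every $y\ne0$,
$$\liminf_{\varepsilon\to0}\frac{T_\varepsilon(y)}{\log_2(1/\varepsilon)}\ge\frac14e^{d/18}.$$
2) If the atoms are $(1,0)$ and $\{0\}\times\mathbb S^d$ in $\mathbb R\times\mathbb R^{d+1}$, then for $y=(1,0)$ and small $\varepsilon$ we have $T_\varepsilon(y)\ge c_d\,\varepsilon^{-d/2}$ with $c_d>0$.

*Proof:* In both cases, start from the coordinate vectors and always choose a maximizer of largest norm.

1) In the first step, also insert $\bar y=y/\|y\|$. From then on the maximizers are the points $\bar y+v$, where $v$ ranges over a polytope in $\bar y^\perp$ that contains a neighborhood of $0$. If the chosen $v$ has norm $\rho$, then $\nu_t=\sqrt{1+\rho^2}-1$. The new grid point adds one half-space constraint at distance $\rho/(1+\sqrt{1+\rho^2})$ from $0$, and another at distance greater than one. The first distance increases with $\rho$ and is at least $\rho/3$ when $\rho\le1$.

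Fix a small $\rho_0>2\sqrt\varepsilon$. Before $\rho$ falls below $\rho_0$, the whole sphere of radius $\rho_0$ in $\bar y^\perp$ must be cut off. Only steps with $\rho\in[\rho_0,3\rho_0]$ can contribute. Each removes a cap of relative measure at most $e^{-d/18}$ [20, Lemma 2.2], so there are at least $e^{d/18}$ such steps. Now sum over $\rho_0=4^{-l}$.

2) The maximizers are the points $(1,v)$, where $v$ ranges over a polytope whose facets are tangent to the unit ball. Insert one point per step. The run stops only when this polytope lies in the ball of radius $1+\varepsilon$. Each facet cuts a cap of relative measure $O(\varepsilon^{d/2})$ from the sphere of radius $1+2\varepsilon$, and these caps must cover that sphere. ∎

## V. Conclusions

On noisy data, adaptive discretization reaches high precision without any assumption on the dual certificate. For polynomial and trigonometric dictionaries with a fixed number of parameters, the expected number of refinements per digit of accuracy is polynomial in the number of measurements, the degree, and $B/\sigma$. For real trigonometric dictionaries on the circle, it is nearly linear in the degree and proportional to $\sqrt{B/\sigma}$.

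These bounds count refinements. Each refinement still requires a finite convex program and an approximate global search over $\Omega$. The proofs use the fact that grid points are never discarded, so they do not cover variants that prune the grid at every step. The exponent of $M$ in Theorem 1 is probably far from optimal, and we do not know whether a bound as small as that of Theorem 2 holds for complex amplitudes or for several parameters.
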